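# ON THE REGRET OF CROSS-VALIDATION IN MAXIMUM PENALIZED LIKELIHOOD DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

Silverman's penalized likelihood density estimator is studied when its smoothing parameter is chosen by leave-one-out likelihood cross-validation over all positive values. The domain is a cube or torus of dimension $d$, the penalty is a coercive quadratic form of order $m>d/2$ in the log density, and the density is bounded away from zero and infinity. Let $L^*$ be the smallest Kullback–Leibler loss that any smoothing parameter gives for the sample at hand. With no smoothness assumption, the cross-validated loss is shown to exceed $L^*$ by at most $(L^*/n)^{1/2}+1/n$ in probability, up to a power of $\log(e+nL^*)$. Apart from the logarithm, no selection rule can improve this order uniformly over such densities. For very smooth log densities not annihilated by the penalty, the excess is $O_p(1/n)$, and the data-based estimate attains the rates of Silverman's consistency theorem at the mean square optimal amount of smoothing.

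*Key words and phrases.* Penalized likelihood, density estimate, cross-validation, oracle inequality, Kullback–Leibler loss, stability, Sobolev space.

**1. Introduction.** Modifying a proposal of Good and Gaskins (1971), Silverman (1982) estimated a density by maximizing

$$n^{-1}\sum\log f(X_i)-\tfrac12\lambda J(\log f),$$

where $J$ is a quadratic roughness penalty of order $m$. His main result, Theorem 8.1 of that paper, concerns a univariate density, bounded away from zero and infinity, whose logarithm has $2m$ derivatives. It gives rates of convergence in three norms for nonrandom $\lambda$. Rates in more general settings were found by Cox and O'Sullivan (1990) and Gu and Qiu (1993), and for penalized splines by Huang and Su (2021). In these results $\lambda$ is prescribed, and a good prescription depends on the unknown density. Silverman left the data-based choice of $\lambda$ as an open problem.

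In practice some version of cross-validation is used; see O'Sullivan (1988) and Gu and Wang (2003). We know of no published optimality theorem for it with this estimator. The theory of Stone (1984), Hall (1987) and Hall and Marron (1987) for kernel estimates, of Celisse (2014) for projection estimates, and of Li (1986) and Kneip (1994) in regression concerns estimators that are linear in the data. The oracle inequality of van der Laan, Dudoit and Keles (2004) allows nonlinear estimators. However, it assumes that they are bounded away from zero and infinity, and it needs a growing validation sample, which excludes leaving out one observation.

This paper replaces the consistency theorem by a statement about the fully automatic estimate, in the setting described in Section 2. Let $L(\lambda)$ be the Kullback–Leibler loss, $L^*$ its infimum over $\lambda>0$, and $\hat\lambda$ the unrestricted cross-validation choice. We prove that, for some constant $\alpha$,

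$$L(\hat\lambda)-L^*=O_p\big[\{(L^*/n)^{1/2}+n^{-1}\}\log^\alpha(e+nL^*)\big],$$

uniformly over all densities lying between two fixed positive constants. Not even continuity is assumed. The remainder has the form familiar from Kneip's work on linear smoothers, and we show that no rule for choosing $\lambda$ can improve its power of $nL^*$. Under Silverman's smoothness condition the remainder falls to $O_p(1/n)$.

Sections 3 and 4 give uniform bounds on the estimates, and Section 5 measures their sensitivity to the data. Section 6 compares the cross-validation score with the loss, and Section 7 disposes of very small $\lambda$. The main results are in Section 8 and the lower bound is in Section 9. Their statements need only Section 2.

**2. Definitions and motivation.** Let $\Omega=[0,1]^d$, with or without periodic boundary conditions. Let $m>d/2$ be an integer and $S=H^m(\Omega)$. Integrals are over $\Omega$ unless otherwise indicated, and $\mu(\phi)$ means $\int\phi\,d\mu$. Put

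$$[g,\phi]=\sum_{D\in\mathcal D}\int Dg\,D\phi,\qquad J(g)=[g,g].$$

Here $\mathcal D$ is a finite set of real differential operators of order at most $m$, with constant coefficients and no constant term. We assume that their parts $D^0$ of order $m$ satisfy $\sum(D^0\phi)^2\ge c|\nabla^m\phi|^2$ pointwise for some $c>0$. This covers every penalty in Silverman's Theorem 8.1, and the thin plate penalties in higher dimensions.

For a probability measure $\mu$ and $\lambda>0$, let $g=g(\mu,\lambda)$ minimize

$$A(g)=\tfrac12\lambda J(g)+\int e^g-\mu(g)$$

over $S$, and write $f=e^g$. The minimizer is characterized by

$$\lambda[g,\phi]+\int\phi f=\mu(\phi)\quad\text{for all }\phi\in S.\tag{2.1}$$

Taking $\phi=1$ shows that $f$ is a density. For an empirical measure it is the maximum penalized likelihood estimate (Silverman, 1982, Theorem 3.1).

Fix $0<a<1$ and let $\mathcal F$ be the class of densities with $a\le f_0\le 1/a$. The observations $X_1,\dots,X_n$ are independent with density $f_0\in\mathcal F$ and law $P$, and $g_0=\log f_0$. Let $\mu_n$ be their empirical measure and $\mu_{-i}$ that of the $n-1$ observations other than $X_i$. Put $\hat g_\lambda=g(\mu_n,\lambda)$ and $\hat g_{\lambda,-i}=g(\mu_{-i},\lambda)$, and define

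$$L(\lambda)=P(g_0-\hat g_\lambda),\qquad L^*=\inf_{\lambda>0}L(\lambda),\qquad CV(\lambda)=-n^{-1}\sum_i\hat g_{\lambda,-i}(X_i).$$

Let $\hat\lambda$ be any measurable choice with

$$CV(\hat\lambda)\le\inf_{\lambda>0}CV(\lambda)+n^{-1}.\tag{2.2}$$

The slack allows for an infimum approached as $\lambda\to\infty$. Samples for which the estimates or $\hat\lambda$ do not exist are counted in the exceptional events below. The *regret* is $L(\hat\lambda)-L^*$, the price paid for not knowing the best $\lambda$ for the sample observed.

As in Silverman's paper, write $\|\phi\|_2^2=\int\phi^2f_0$. Let $\phi_0=1,\phi_1,\dots$ be an orthonormal basis for this norm with $[\phi_i,\phi_j]=\rho_j\delta_{ij}$ and $0=\rho_0\le\rho_1\le\cdots$. Let $g_{0j}$ be the coefficients of $g_0$. We call $g_0$ *null* if $\rho_jg_{0j}=0$ for all $j$, and *very smooth* if

$$\Gamma=\sum\rho_j^2g_{0j}^2<\infty.$$

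This is Silverman's condition (5.7). On the circle it says that $g_0\in H^{2m}$; on an interval it also involves boundary conditions.

**3. Preliminaries.** The letters $C$, $c$ and $\alpha$ denote positive constants depending only on $d$, $\mathcal D$ and $a$. Their values may change, and $n$ is assumed to exceed such a constant. Put

$$h=\min(\lambda,1)^{1/2m},\qquad\kappa=h^{-d},\qquad\|\phi\|_h^2=\|\phi\|_2^2+h^{2m}J(\phi),$$

and let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|_h$. A function $\psi$ is identified with the functional $\phi\mapsto\int\psi\phi$, so that $\|\psi\|_*\le C\|\psi\|_2$.

For dyadic $\ell\le1$, let $\mathcal Q(\ell)$ be the partition of $\Omega$ into cubes of side $\ell$. Writing $\operatorname{av}_Q$ for the average over such a cube, set

$$N_Q(\phi)=\operatorname{av}_Q|\phi|+\ell^m(\operatorname{av}_Q|\nabla^m\phi|^2)^{1/2}.$$

On the unit cube this is an equivalent norm on $H^m$. That space is an algebra, embeds in $C^{1/2}$, and embeds compactly in $H^{m-1}$ (Adams and Fournier, 2003). Rescaling gives, for $x,y\in Q$,

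$$\begin{gathered}\sup_Q|\phi|+\sum_{j\le m}\ell^j(\operatorname{av}_Q|\nabla^j\phi|^2)^{1/2}\le CN_Q(\phi),\qquad N_Q(\phi\psi)\le CN_Q(\phi)N_Q(\psi),\\ |\phi(x)-\phi(y)|\le C(|x-y|/\ell)^{1/2}N_Q(\phi),\end{gathered}\tag{3.1}$$

and, for $j<m$ and $\epsilon>0$,

$$\ell^{2j}\operatorname{av}_Q|\nabla^j\phi|^2\le\epsilon\,\ell^{2m}\operatorname{av}_Q|\nabla^m\phi|^2+C_\epsilon(\operatorname{av}_Q|\phi|)^2.\tag{3.2}$$

It follows that

$$\int|\nabla^m\phi|^2\le CJ(\phi)+C\Big(\int|\phi|\Big)^2,\qquad\sum_{\mathcal Q(\ell)}|Q|N_Q(\phi)^2\le C\{\|\phi\|_2^2+\ell^{2m}J(\phi)\}.\tag{3.3}$$

Taking $\ell\asymp h$ gives

$$\|\phi\|_\infty^2\le C\kappa\|\phi\|_h^2,\qquad\|\delta_x\|_*^2=\sum_j\frac{\phi_j(x)^2}{1+h^{2m}\rho_j}\le C\kappa.\tag{3.4}$$

The minimax principle, applied to disjointly supported bumps, gives $\rho_j\le Cj^{2m/d}$. Integrating (3.4) gives the reverse inequality for $j\ge C$. The positive eigenvalues are at least $c$, by comparison with the case $f_0=1$.

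Let $\ell_0$ be dyadic with $C_0\log n\le n\ell_0^d<2^dC_0\log n$. Call a probability measure $\mu$ *regular* if $a/2\le\mu(Q)/|Q|\le2/a$ for all $Q\in\mathcal Q(\ell_0)$. By Chernoff's inequality we can fix $C_0$ so that each of $\mu_n$ and the $\mu_{-i}$ is irregular with probability at most $n^{-4}$. Let $\mathcal R$ be the event that all of them are regular.

If $\mu$ is regular and $\bar\mu$ is its histogram density on $\mathcal Q(\ell_0)$, then (3.1) gives, for dyadic $\ell\ge\ell_0$,

$$\Big|\mu(\phi)-\int\phi\bar\mu\Big|\le C(\ell_0/\ell)^{1/2}\sum_{\mathcal Q(\ell)}|Q|N_Q(\phi).\tag{3.5}$$

We shall localize by exponential weights, a device from elliptic theory (Agmon, 1982). For $z\in\Omega$ and $s\le1$, let $\omega(x)=\exp\{-(1+|x-z|^2/s^2)^{1/2}\}$, summed over integer translates in the periodic case. For $s>1$ let $\omega=1$. In all cases $\omega(z)\ge c$, $\omega\le C$, $\int\omega\le Cs^d$, and $|\nabla^j\omega|\le Cs^{-j}\omega$ for $j\le m$.

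LEMMA 3.1. *If $\ell\le s\le1$, with $\ell$ dyadic, then*

$$[\phi,\omega\phi]\ge c\int\omega|\nabla^m\phi|^2-Cs^{-2m}\int\omega\phi^2,\tag{3.6}$$

$$\big|[\phi/\omega,\omega\phi]-J(\phi)\big|\le C(\ell/s)\{\ell^{-2m}\|\phi\|_2^2+J(\phi)\}.\tag{3.7}$$

PROOF. By Leibniz's rule, $D\phi$ and $\omega^{-1}D(\omega\phi)$ differ from $D^0\phi$ by at most $C\sum_{j<m}s^{j-m}|\nabla^j\phi|$. Hence the integrand of $[\phi,\omega\phi]$ is at least

$$c\,\omega|\nabla^m\phi|^2-C\omega\sum_{j<m}s^{2(j-m)}|\nabla^j\phi|^2.$$

Apply (3.2) on cubes of side comparable to $s$, on which $\omega$ varies by a bounded factor, to obtain (3.6). Similarly, $\omega D(\phi/\omega)$ and $\omega^{-1}D(\omega\phi)$ differ from $D\phi$ by at most $C(\ell/s)\sum_{j<m}\ell^{j-m}|\nabla^j\phi|$. So (3.7) follows from (3.1) and (3.3). ∎

Finally, let $\ell_1=\ell_0/\theta$, where $\theta\le d^{-1/2}$ is a small dyadic constant chosen in Lemma 4.1. Define

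$$T=T(\lambda)=\max(1,\ell_1/h).$$

From now on $\ell$ is the dyadic number in $[Th,2Th)$, and

$$X\lesssim Y\quad\text{means}\quad X\le CT^\alpha Y.$$

When $n\lambda^{d/2m}\ge C\log n$ we have $T=1$, and this is an ordinary inequality up to a constant.

**4. Existence and boundedness of the estimates.** The functional $A$ is not uniformly convex. The next two lemmas show that near its minimum it behaves as if it were, whether or not $g$ is uniformly close to $g_0$.

LEMMA 4.1. *If $\mu$ is regular, then $g=g(\mu,\lambda)$ exists and is unique for every $\lambda>0$. Moreover*

$$\max_{\mathcal Q(\ell)}N_Q(g)\lesssim1,\qquad\|g\|_\infty\lesssim1,\qquad\|f\|_\infty\lesssim1,\qquad\lambda J(g)\le C(1+\log T).$$

PROOF. For real $x$ and $a/2\le y\le2/a$,

$$e^x-xy\ge c|x|-C,\qquad x(e^x-y)\ge c(|x|+e^x)-C.\tag{4.1}$$

By (3.5), (3.3) and $\ell\le2Th$,

$$\Big|\mu(\phi)-\int\phi\bar\mu\Big|\le C\theta^{1/2}\Big\{\int|\phi|+\lambda J(\phi)+T^{2m}\Big\}.\tag{4.2}$$

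For small $\theta$, therefore, $A(\phi)\ge\frac14\lambda J(\phi)+c\int|\phi|-CT^{2m}$. Thus $A$ is coercive on $S$. Being continuous and strictly convex, it has a unique minimizer.

Let $M=\|g\|_\infty$ and $s=\ell\{C_1(1+M)\}^{1/2m}$, with $C_1>1$ a large constant. We claim that, for every centre $z$,

$$\int\omega\,(h^{2m}|\nabla^mg|^2+|g|+e^g)\le CT^{4m}s^d.\tag{4.3}$$

Take $\phi=\omega g$ in (2.1), which gives

$$\lambda[g,\omega g]+\int\omega g(e^g-\bar\mu)=\mu(\omega g)-\int\omega g\bar\mu.$$

If $s>1$, then (4.1) and (4.2) yield $\lambda J(g)+\int(|g|+e^g)\le CT^{2m}$, and (4.3) follows from (3.3).

If $s\le1$, then $\lambda=h^{2m}$. Since $N_Q(\omega g)\le C(\min_Q\omega)N_Q(g)$ on $\mathcal Q(\ell)$, (3.5) bounds the right side by

$$C\theta^{1/2}\int\omega(|g|+\lambda|\nabla^mg|^2+T^{2m}).$$

On the left use (4.1) and (3.6). The negative term from (3.6) has size at most

$$C\lambda s^{-2m}M\int\omega|g|\le(C/C_1)\int\omega|g|.$$

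Fixing $\theta$ small and $C_1$ large proves (4.3).

Now take $z$ in a given $Q\in\mathcal Q(\ell)$. From (4.3),

$$N_Q(g)+\operatorname{av}_Qe^g\lesssim(s/\ell)^d\le C(1+M)^{d/2m}.$$

Hence $M\lesssim(1+M)^{d/2m}$. Since $d<2m$, this gives $M\lesssim1$, and then $N_Q(g)+\operatorname{av}_Qe^g\lesssim1$.

By the Hölder bound in (3.1), for each $x\in Q$ we have $g\ge g(x)-1$ on a proportion at least $cT^{-\alpha}$ of $Q$. Therefore $e^{g(x)}\lesssim1$. Lastly, $A(g)\le A(0)$ gives $\frac12\lambda J(g)\le\sup g\le C(1+\log T)$. ∎

Write $H$ for the second derivative of $A$ at $g$, so that $Hz$ is the functional $\phi\mapsto\lambda[z,\phi]+\int z\phi f$.

LEMMA 4.2. *There is a constant $\delta>0$ such that the following hold when $\mu$ is regular and $T\le n^\delta$.*

(i) *$\|\phi\|_h^2\lesssim\lambda J(\phi)+\int\phi^2f$ for all $\phi\in S$. In particular $\|z\|_h\lesssim\|Hz\|_*$.*

(ii) *If $Hz=\nu$ is a signed measure with $|\nu|(Q)\lesssim|Q|$ on $\mathcal Q(\ell)$, then $\|z\|_\infty\lesssim1$.*

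PROOF. (i) If $T=1$ then $f\ge c$ and there is nothing to prove. Otherwise $\ell=\ell_1$ and $\lambda=h^{2m}$. Let $s=R\ell\le1$, with $R$ a power of two, and put $E=\|\phi\|_2^2+s^{2m}J(\phi)$. By (3.1) and (3.3), $\sum_{\mathcal Q(s)}|Q|N_Q(\phi^2)\le CE$. So (3.5) gives

$$\mu(\phi^2)\ge c\|\phi\|_2^2-CR^{-1/2}E.$$

By Lemma 4.1, $\operatorname{av}_Q(Dg)^2\lesssim\ell^{-2m}$ on $\mathcal Q(\ell)$, and hence on $\mathcal Q(s)$. Therefore

$$|\lambda[g,\phi^2]|\lesssim\lambda\ell^{-m}s^{-m}E\le R^{-m}E.$$

Using $\phi^2$ as the test function in (2.1), we find

$$\int\phi^2f\ge c\|\phi\|_2^2-CT^\alpha R^{-1/2}E.$$

Choose $R\lesssim1$ so that the coefficient of $E$ is at most $c/2$. The requirement $s\le1$ is met if $\delta$ is small. Since $s^{2m}\lesssim\lambda$, (i) follows.

(ii) Centre $\omega$ at $x$, put $\psi=\omega z$, and test with $\omega\psi$:

$$\lambda[\psi/\omega,\omega\psi]+\int\psi^2f=\nu(\omega\psi).$$

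Take $s=CT^\alpha\ell$ with $C$ and $\alpha$ large. Then (i) absorbs the error in (3.7), which is absent if $s>1$. Hence

$$\|\psi\|_h^2\lesssim\sum_{\mathcal Q(\ell)}|Q|(\max_Q\omega)N_Q(\psi)\lesssim s^{d/2}\|\psi\|_h.$$

By (3.4), $|z(x)|\le C|\psi(x)|\lesssim(s/h)^{d/2}\lesssim1$. ∎

Let $\Lambda=\{\lambda:T\le n^\delta\}$. Divide it into *blocks* by intersecting with $I_0=[1,\infty)$ and $I_k=[2^{-k},2^{1-k})$, $k\ge1$. There are $O(\log n)$ blocks.

**5. The linear approximation and the sensitivity of the estimates.** For regular $\mu$, put $\beta_j=(\mu-P)(\phi_j)$. Silverman's linear approximation is

$$g_1=\sum_j\frac{g_{0j}+\beta_j}{1+\lambda\rho_j}\phi_j.$$

It belongs to $S$ and solves $\lambda[g_1,\phi]+\int(g_1-g_0)\phi f_0=(\mu-P)(\phi)$. Define

$$B(\lambda)=\sum_j\Big(\frac{\lambda\rho_jg_{0j}}{1+\lambda\rho_j}\Big)^2,\qquad r(\lambda)=B(\lambda)+\kappa/n,\qquad e_\mu=B^{1/2}+\|\mu-P\|_*.$$

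Then

$$\big|\,\|g_1-g_0\|_2-B^{1/2}\big|\le\|\mu-P\|_*.\tag{5.1}$$

Each of $T$, $\kappa$, $B$, $r$ and $\|\cdot\|_*$ varies by a bounded factor on a block. By (3.4), $Ee_\mu^2\le Cr$ when $\mu$ is $\mu_n$ or $\mu_{-i}$.

We often write $f-f'=q(g-g')$, where $q=\int_0^1e^{g+t(g'-g)}dt$ and each of $g,g'$ is either $g_0$ or the estimate for a regular measure. Since $q\ge\max(f,f')/(1+|g-g'|)$, Lemma 4.1 gives

$$\max(f,f')\lesssim q\lesssim1,\qquad|q-f'|\lesssim|g-g'|.\tag{5.2}$$

LEMMA 5.1. *For regular $\mu$, the quantities $P(g_0-g)$, $\|g-g_0\|_2^2$ and $\|g_1-g_0\|_2^2$ are each $\lesssim$ the others. Also*

$$\|g-g_1\|_h\lesssim\|g-g_0\|_2\min(1,\|g-g_0\|_\infty).$$

PROOF. With $u=g-g_0$ we have $P(g_0-g)=\int f_0(e^u-1-u)$. The integrand lies between $f_0u^2/(2+|u|)$ and $\frac12u^2\max(f,f_0)$, which compares the first two quantities.

Write $f-f_0=qu$ and $z=g-g_1$. Subtracting the equations for $g$ and $g_1$ gives both

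$$\lambda[z,\phi]+\int z\phi f_0=\int(f_0-q)u\phi\quad\text{and}\quad\lambda[z,\phi]+\int z\phi q=\int(f_0-q)(g_1-g_0)\phi.$$

Take $\phi=z$ and use (5.2). The first identity gives the stated bound on $\|z\|_h$, and the second gives $\|z\|_h\lesssim\|g_1-g_0\|_2$. The triangle inequality completes the proof. ∎

Since $f$ is positive and continuous, $H$ is invertible. By the implicit function theorem, $g$ is a smooth $S$-valued function of $\lambda$. Write $\partial=\lambda\,d/d\lambda$, $v=\partial g$ and $w=\partial^2g$. Differentiating (2.1) gives

$$Hv=-\lambda[g,\cdot]=f-\mu,\qquad H(w+v)=(2v-v^2)f.\tag{5.3}$$

LEMMA 5.2. *Let $\mu,\mu'$ be regular, $\lambda\in\Lambda$ and $\varepsilon=\min(1,\lambda^{-1/2})$. Then*

$$\|g-g_0\|_2\lesssim e_\mu,\qquad\|g-g'\|_h\lesssim\|\mu-\mu'\|_*,$$

$$\|v\|_h\lesssim\varepsilon e_\mu,\qquad\|v\|_\infty\lesssim\varepsilon,\qquad\|v-v'\|_h\lesssim\varepsilon\|\mu-\mu'\|_*.$$

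*For $\lambda\le1$, $w$ satisfies the same bounds as $v$.*

PROOF. The first bound follows from Lemma 5.1 and (5.1). The difference $u=g-g'$ solves $\lambda[u,\phi]+\int u\phi q=(\mu-\mu')(\phi)$. So the second bound follows from (5.2) and Lemma 4.2(i).

Next observe that, for $y\in S$,

$$Hz=\lambda[y,\cdot]\quad\text{implies}\quad\|z\|_h\lesssim\varepsilon\|\lambda[y,\cdot]\|_*.\tag{5.4}$$

For $\lambda\le1$ this is Lemma 4.2(i). For $\lambda>1$, testing with $z$ gives $\|z\|_h^2\lesssim\lambda J(y)$. Some $p$ with $J(p)=0$ has $\|y-p\|_h\le CJ(y)^{1/2}$. Thus

$$\lambda J(y)=\lambda[y,y-p]\le C\|\lambda[y,\cdot]\|_*J(y)^{1/2},$$

and (5.4) follows.

Since $\|f-\mu\|_*\lesssim e_\mu$, (5.3) and (5.4) give $\|v\|_h\lesssim\varepsilon e_\mu$. The bound on $\|v\|_\infty$ comes from Lemma 4.2(ii) if $\lambda\le1$. If $\lambda>1$ it comes from (5.4) and (3.4), as then $\|f-\mu\|_*\le C$. Further,

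$$H(v-v')=-\lambda[u,\cdot]-(f-f')v',\qquad\lambda[u,\cdot]=(\mu-\mu')-(f-f').$$

Apply (5.4) to the first term, and Lemma 4.2(i) with $\|v'\|_\infty\lesssim\varepsilon$ to the second, to bound $v-v'$.

For $\lambda\le1$ put $y=w+v$. By (5.3) and Lemma 4.2, $\|y\|_h\lesssim e_\mu$ and $\|y\|_\infty\lesssim1$. Finally,

$$H(y-y')=(2v-v^2)f-(2v'-v'^2)f'-(f-f')y',$$

and the right side has $L^2$ norm $\lesssim\|\mu-\mu'\|_*$. ∎

The next lemma shows that bias and noise cannot cancel, even at a value of $\lambda$ chosen after seeing the data.

LEMMA 5.3. *For $t\ge1$, with probability at least $1-C/t-Cn^{-1}\log n$, the event $\mathcal R$ occurs and*

$$nr(\lambda)\lesssim nL(\lambda)+t\quad\text{for all }\lambda\in\Lambda.$$

PROOF. Suppose $Y_1,\dots,Y_n$ are independent, identically distributed and centred in a Hilbert space, with $\|Y_i\|^2\le C\kappa$ and covariance operator of norm at most $C$. Expanding the square gives

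$$\operatorname{var}\Big(n^{-1}\big\|\sum Y_i\big\|^2\Big)\le n^{-1}E\|Y_1\|^4+2E\langle Y_1,Y_2\rangle^2\le C(\kappa^2/n+\kappa).\tag{5.5}$$

Apply this first to $Y_i=\delta_{X_i}-P$, with the dual norm at the left end of a block. The probability that $n\|\mu_n-P\|_*^2>C\kappa+t$ is at most $C\kappa/(\kappa+t)^2+C/n$. Since $\kappa$ grows geometrically from block to block, these probabilities sum to at most $C/t+Cn^{-1}\log n$.

Next take a block whose left end has $\kappa>t$, and put $p=\lfloor\kappa\rfloor$. On this block $\lambda\rho_j\le C$ for $j\le p$. Let $\beta=(\beta_1,\dots,\beta_p)$, and let $u$ be a unit vector of which $(\rho_jg_{0j})_{1\le j\le p}$ is a multiple. For every $\lambda$ in the block,

$$\|g_1-g_0\|_2^2\ge c\sum_{j=1}^p(\beta_j-\lambda\rho_jg_{0j})^2\ge c\{|\beta|^2-(\beta\cdot u)^2\}.$$

Here $n|\beta|^2$ has mean $p$ and, by (3.4), satisfies (5.5), while $n(\beta\cdot u)^2$ has mean one. So the right side is at least $cp/2n$, except with probability $C/\kappa+C/n$. These probabilities also sum to at most $C/t+Cn^{-1}\log n$.

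Outside the exceptional events, Lemma 5.1 gives $\kappa\lesssim nL+t$ throughout $\Lambda$. Then (5.1) gives $nB\lesssim nL+t$. ∎

**6. Closeness of the cross-validation score to the loss.** Put $Z(\lambda)=CV(\lambda)-L(\lambda)+\mu_n(g_0)$; the last term does not depend on $\lambda$. Then $Z=U+V$, where

$$U=n^{-1}\sum_i(\delta_{X_i}-P)(g_0-\hat g_{\lambda,-i}),\qquad V=n^{-1}\sum_iP(\hat g_\lambda-\hat g_{\lambda,-i}).$$

We control $U$ by a variance inequality of the loss stability type; compare Kumar et al. (2013) and Bayle et al. (2020).

LEMMA 6.1. *Let $G$ be a measurable symmetric function of $n-1$ observations whose values are uniformly bounded functions on $\Omega$. Let $G_i$ be its value when $X_i$ is omitted. Then*

$$E\Big\{n^{-1}\sum_i(\delta_{X_i}-P)(G_i)\Big\}^2\le n^{-1}E\|G_1\|_2^2+E\|G_1-G_2\|_2^2.$$

PROOF. Let $\xi_i=(\delta_{X_i}-P)(G_i)$, so that $E\xi_i^2\le E\|G_1\|_2^2$. Let $\tilde G=G(X',X_3,\dots,X_n)$, with $X'$ a fresh observation, and put $\tilde\xi_i=(\delta_{X_i}-P)(\tilde G)$ for $i=1,2$. Integrating first over $X_1$ or $X_2$ shows that $E\xi_1\tilde\xi_2=E\tilde\xi_1\xi_2=E\tilde\xi_1\tilde\xi_2=0$. Hence

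$$E\xi_1\xi_2=E(\xi_1-\tilde\xi_1)(\xi_2-\tilde\xi_2)\le E\|G_1-\tilde G\|_2^2=E\|G_1-G_2\|_2^2.\qquad∎$$

LEMMA 6.2. *On each block $I$, with $r$ and $T$ evaluated at any point of $I$,*

$$E\big(1_{\mathcal R}\sup_IZ^2\big)\lesssim r/n.$$

*Except on $I_0$, the same bound holds for $\partial Z$.*

PROOF. Let $G=g_0-g(\mu,\lambda)$ when the empirical measure $\mu$ of the $n-1$ observations is regular, and $G=0$ otherwise. The resulting statistic $\tilde U$ equals $U$ on $\mathcal R$. By (3.4), $\|\mu_{-1}-\mu_{-2}\|_*^2\le C\kappa/n^2$. Lemmas 4.1, 5.2 and 6.1 therefore give

$$E\tilde U^2\lesssim r/n+\kappa/n^2+n^{-4}\lesssim r/n.$$

Applied to $\partial G$, the same argument gives $E(\partial\tilde U)^2\lesssim\varepsilon^2r/n$. For $\lambda\le1$ it also gives $E(\partial^2\tilde U)^2\lesssim r/n$. Now, for any fixed $\lambda'\in I$,

$$\sup_I|\tilde U|\le|\tilde U(\lambda')|+\int_I|\partial\tilde U|\,d\lambda/\lambda,\qquad\int_I\varepsilon\,d\lambda/\lambda\le2.$$

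Minkowski's inequality proves the required bound for $U$, and likewise for $\partial U$.

For $V$, work on $\mathcal R$, and let unprimed and primed quantities belong to $\mu_n$ and $\mu_{-i}$. Since $\kappa\lesssim n$,

$$\|\mu_n-\mu_{-i}\|_*\le C\kappa^{1/2}/n\lesssim n^{-1/2}.$$

Because $f$ and $f'$ are densities, $\int q(g-g')=0$ and $\int fv=\int f'v'=0$. Hence

$$P(g-g')=\int(f_0-q)(g-g'),\qquad P(v-v')=\int(f_0-f')(v-v')+\int(f'-f)v.$$

By (5.2) and Lemma 5.2, both are $\lesssim n^{-1/2}e_{\mu_n}+n^{-1}$ in absolute value. Since $E\sup_Ie_{\mu_n}^2\le Cr$ and $r\ge1/n$, the bounds for $V$ and $\partial V$ follow. ∎

**7. Very small smoothing parameters.** When $T$ is large the estimate puts almost all its mass very near the observations, and so predicts a new observation badly.

LEMMA 7.1. *Let $\sigma=1/(2m+3)$. There is a constant $C_2$ such that, for $t\ge1$ and $T_1=(C_2t\log n)^{3/\sigma}$, the following holds with probability at least $1-1/t-Cn^{-3}$. For every $\lambda$ with $T\ge T_1$,*

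$$L(\lambda)\ge L(1)+2,\qquad CV(\lambda)\ge CV(1)+2.$$

PROOF. Let $\mu$ be a regular empirical measure of at most $n$ points, and let $\Delta(x)$ be the distance from $x$ to its support. Regularity gives $\Delta\le\ell_1$.

For $s\le\ell_1$, mollification provides $\phi$ with $0\le\phi\le1$ that vanishes on the support, equals one where $\Delta\ge s$, and has $J(\phi)\le Cs^{-2m}$. For $T\ge2$, (2.1) and Lemma 4.1 give

$$\int_{\Delta\ge s}f\le-\lambda[g,\phi]\le C(\log T)^{1/2}T^{-m}(\ell_1/s)^m.$$

Put $\chi=(\Delta/\ell_1)^{m+1}\le1$. Summing over dyadic $s$ yields $\int\chi f\le C(\log T)^{1/2}T^{-m}$.

Testing the first equation of (5.3) with $v$ gives $\int v^2f\le\lambda J(g)\le C\log T$. As $\partial f=vf$, the Cauchy–Schwarz inequality shows that $\int\chi|\partial f|\le CT^{-1/3}$. Let $f^*(x)$ be the supremum of $f(x)$ over all $\lambda$ with $T\ge T_1$. Integrating against $|d\lambda/\lambda|=2m\,dT/T$, we obtain

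$$\int\chi f^*\le CT_1^{-1/3}.$$

Also

$$\int\chi^{-\sigma/(1-\sigma)}=\int(\ell_1/\Delta)^{1/2}\le Cn\ell_1^d\le C\log n.$$

Hölder's inequality now gives

$$P(f^{*\sigma})\le CT_1^{-\sigma/3}\log n=C/(C_2t).\tag{7.1}$$

On $\mathcal R$, Jensen's inequality shows that for all $T\ge T_1$,

$$L(\lambda)\ge-C-\sigma^{-1}\log P(f^{*\sigma}),\qquad CV(\lambda)\ge-\sigma^{-1}\log\Big\{n^{-1}\sum_if_{-i}^*(X_i)^\sigma\Big\}.$$

Here $f^*$ belongs to $\mu_n$ and $f^*_{-i}$ to $\mu_{-i}$. Since $X_i$ is independent of $\mu_{-i}$, (7.1) and Markov's inequality bound the average in braces by $C/C_2$, outside a subset of $\mathcal R$ of probability at most $1/t$. By Lemma 4.1, $L(1)$ and $CV(1)$ are at most $C$ on $\mathcal R$. It remains to take $C_2$ large. ∎

**8. The main results.** The first theorem needs no smoothness and places no restriction on the range of $\lambda$.

THEOREM 8.1. *Let the domain and penalty be as in Section 2, and let $\hat\lambda$ satisfy (2.2). There are positive constants $C,\alpha,\gamma$, depending only on $d$, $\mathcal D$ and $a$, such that for all $f_0\in\mathcal F$, $n\ge2$ and $t\ge1$,*

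$$\Pr\Big\{nL(\hat\lambda)-nL^*>t\,(1+nL^*)^{1/2}\log^\alpha(e+nL^*)\Big\}\le C(t^{-\gamma}+n^{-\gamma}).$$

PROOF. First let $1\le t\le n^{\sigma\delta/6}$, so that $T_1\le n^\delta$. Put $\Lambda_t=\{\lambda:T\le T_1\}$. On the event of Lemma 7.1, $\hat\lambda$ lies in $\Lambda_t$, and $L^*$ is the infimum of $L$ over $\Lambda_t$.

Write $x=nr(\lambda)\ge\kappa$ and $y=nL(\lambda)$. If $T>1$, then $x\ge\ell_1^{-d}\ge cn/\log n$. Hence $T\le C\{t\log(e+x)\}^\alpha$ throughout $\Lambda_t$. On the event of Lemma 5.3 we thus have

$$x\le C\{t\log(e+x)\}^\alpha(y+t)\quad\text{on }\Lambda_t.\tag{8.1}$$

By Lemma 6.2 and Chebyshev's inequality, $n|Z|\lesssim(k+1)(tx)^{1/2}$ on the $k$th block, outside a subset of $\mathcal R$ of probability at most $t^{-1}(k+1)^{-2}$. These probabilities sum to at most $C/t$, and $k+1\le C\log(e+x)$. Moreover, (8.1) implies $\log(e+x)\le C\log(e+y+t)$. So, with probability at least $1-C/t-Cn^{-1}\log n$,

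$$n|Z(\lambda)|\le\psi(y):=Ct^\alpha(1+y)^{1/2}\log^\alpha(e+y)\quad\text{for all }\lambda\in\Lambda_t.$$

Put $y^*=nL^*$ and $\hat y=nL(\hat\lambda)$. Comparing $\hat\lambda$ with points of $\Lambda_t$ at which $y$ approaches $y^*$, (2.2) gives

$$\hat y\le y^*+1+\psi(\hat y)+\psi(y^*).\tag{8.2}$$

After enlarging the exponent of $t$, we have $\psi(y)\le y/2+Ct^\alpha$. So (8.2) first yields $\hat y\le Ct^\alpha(1+y^*)$. Substituting this back into (8.2) gives

$$\hat y-y^*\le Ct^\alpha(1+y^*)^{1/2}\log^\alpha(e+y^*).$$

Renaming $Ct^\alpha$ as $t$ proves the theorem for $t$ up to a fixed power of $n$. Larger $t$ are covered by monotonicity and the term $n^{-\gamma}$. ∎

We record a consequence of (8.1) and Lemma 7.1. For fixed $t$ and large $n$, with probability at least $1-C/t$,

$$L(\lambda)\ge cr(\lambda)-t/n\ \text{ if }T=1,\qquad L(\lambda)\ge(\log n)^{-\alpha}\ \text{ if }T>1.\tag{8.3}$$

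COROLLARY. *Fix $f_0\in\mathcal F$.*

(i) *If $g_0$ is not null, then $L(\hat\lambda)/L^*\to1$ in probability. If it is null, then $L(\hat\lambda)=O_p(1/n)$.*

(ii) *If $\sum\rho_j^{\eta/m}g_{0j}^2<\infty$ for some $0<\eta\le2m$, then both $L(\hat\lambda)$ and $\|\hat g_{\hat\lambda}-g_0\|_2^2$ are $O_p(n^{-2\eta/(2\eta+d)})$.*

PROOF. If $g_0$ is not null, $B$ is positive and increasing, so $\inf_\lambda nr(\lambda)\to\infty$. By (8.3), $nL^*\to\infty$ in probability, and the theorem gives the first assertion.

For any nonrandom sequence $\lambda$ with $T=1$, Lemmas 5.1 and 5.2 give $L^*\le L(\lambda)=O_p\{r(\lambda)\}$. In the null case take $\lambda=1$. In (ii) we have $B=O(\lambda^{\eta/m})$, and we take $\lambda=n^{-2m/(2\eta+d)}$. The theorem transfers these rates to $L(\hat\lambda)$. By (8.3), $T(\hat\lambda)=1$ with probability tending to one, so Lemma 5.1 gives the rate for the squared error. ∎

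Under the smoothness condition of Silverman's theorem, the regret is of parametric order.

THEOREM 8.2. *In the setting of Theorem 8.1, fix $f_0\in\mathcal F$ with $g_0$ very smooth and not null. Put $\lambda_n=n^{-2m/(4m+d)}$. With probability tending to one, $L$ has a minimizer $\lambda^*$, and*

$$L(\hat\lambda)-L^*=O_p(n^{-1}),\qquad\hat\lambda/\lambda^*-1=O_p(n^{-d/(8m+2d)}).$$

*The quantities $\hat\lambda$ and $\|\hat g_{\hat\lambda}-g_0\|_2$ are of exact order $\lambda_n$ in probability, and*

$$\|\hat g_{\hat\lambda}-g_0\|_\infty^2=O_p(n^{-(4m-d)/(4m+d)}),\qquad J(\hat g_{\hat\lambda}-g_0)=O_p(n^{-2m/(4m+d)}).$$

PROOF. As $\lambda\to0$, $B(\lambda)/\lambda^2\to\Gamma>0$. Thus $r(\lambda_n)\asymp\lambda_n^2$. Outside $I=[\lambda_n/K,K\lambda_n]$ the ratio $r(\lambda)/\lambda_n^2$ is as large as we please, for large $K$ and $n$. Since $L(\lambda_n)$ and $L(\hat\lambda)$ are $O_p(\lambda_n^2)$, (8.3) shows that $\hat\lambda$ and a minimizer $\lambda^*$ lie in the interior of $I$, with probability as near one as we wish.

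Fix $K$. All orders below are uniform over $I$, where $T=1$, and refer to $\mu=\mu_n$. The eigenfunction expansion gives

$$\|g_1-g_0\|_h^2\le2\Gamma\lambda^2+2\|\mu_n-P\|_*^2=O_p(\lambda_n^2).$$

By Lemmas 5.1 and 5.2, each of $g-g_0$, $v$ and $w$ is $O_p(\lambda_n)$ in $\|\cdot\|_h$. The stated upper bounds in the three norms follow from this and (3.4). The lower bound in $\|\cdot\|_2$ follows from (8.3) and Lemma 5.1. In particular $g-g_0$ and $v$ tend uniformly to zero in probability, and Lemma 5.1 gives $\|g-g_1\|_h=o_p(\lambda_n)$.

We next show that $L$ is strongly convex on $I$. Let $v_1=\partial g_1$ and $w_1=\partial^2g_1$, and let $H_0$ be $H$ with $f_0$ in place of $f$. Then

$$H_0v_1=f_0(1+g_1-g_0)-\mu_n,\qquad H_0(w_1+v_1)=2v_1f_0.$$

Subtract these equations in turn from those in (5.3), moving the terms $(f-f_0)v$ and $(f-f_0)(w+v)$ to the right. The right sides are $o_p(\lambda_n)$ in $L^2$. Hence $v-v_1$ and $w-w_1$ are $o_p(\lambda_n)$ in $\|\cdot\|_h$.

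Since $\int fv=\int f(w+v^2)=0$,

$$\lambda^2L''=-P(w-v)=\int fv^2+\int(f-f_0)(w-v).$$

Replace each factor by its linear approximation, and write $y_j=\lambda\rho_j$. This gives

$$\lambda^2L''=\sum_j\frac{y_j^2}{(1+y_j)^4}\{3\beta_j^2+(4-2y_j)\beta_jg_{0j}+(1-2y_j)g_{0j}^2\}+o_p(\lambda_n^2).$$

The terms in $\beta_j^2$ are nonnegative. Those in $g_{0j}^2$ sum to $\lambda^2\{\Gamma+o(1)\}$, by dominated convergence. The sum of the cross terms has modulus at most

$$C\|\mu_n-P\|_*\,\lambda\Big\{\sum\rho_j^2g_{0j}^2\min(y_j^2,1)\Big\}^{1/2}=o_p(\lambda_n^2).$$

Thus $L''\ge\Gamma/2$ on $I$ with probability tending to one.

By Lemma 6.2, $\sup_I|dZ/d\lambda|=O_p(n^{-1/2})$. Therefore (2.2) gives

$$\tfrac14\Gamma(\hat\lambda-\lambda^*)^2\le L(\hat\lambda)-L^*\le n^{-1}+O_p(n^{-1/2})|\hat\lambda-\lambda^*|.$$

Hence $\hat\lambda-\lambda^*=O_p(n^{-1/2})$, and both remaining assertions follow. ∎

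REMARKS. For $d=1$, the three rates in Theorem 8.2 are those that Silverman's theorem gives at $\lambda=\lambda_n$, with his factor $\lambda^{-\varepsilon}$ removed from the uniform bound. The uniform rate is not claimed to be best possible. For $m=d=1$ the relative error of $\hat\lambda$ is $O_p(n^{-1/10})$, the order found by Hall and Marron (1987) for kernel estimates.

**9. A lower bound for every selection rule.** The square root in Theorem 8.1 is not a defect of cross-validation. It arises when two very different amounts of smoothing have nearly the same loss.

THEOREM 9.1. *Let the domain and penalty be as in Section 2. There are constants $c,C>0$ such that, for every sufficiently large integer $k$ and every sequence of data-based choices $\tilde\lambda$,*

$$\liminf_{n\to\infty}\ \sup_{f_0\in\mathcal F}\Pr\big\{nL^*\le Ck,\ \ nL(\tilde\lambda)-nL^*\ge k^{1/2}/3\big\}\ge c.$$

*Consequently no rule satisfies Theorem 8.1 with $(1+y)^{1/2}\log^\alpha(e+y)$, $y=nL^*$, replaced by an increasing function that is $o(y^{1/2})$.*

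PROOF. We use Le Cam's two-point argument. Take $\phi_j,\rho_j$ to belong to the uniform density, and let $f_\tau=1+\tau n^{-1/2}\phi_k$. For fixed $\tau$ and $k$ this lies in $\mathcal F$ when $n$ is large. Let $P_\tau$ and $L_\tau$ be the corresponding sample law and loss. Put

$$Y_j=n^{1/2}\mu_n(\phi_j),\quad s_j=(1+\lambda\rho_j)^{-1},\quad s=s_k,\quad W=\sum s_j^2Y_j^2,\quad\bar W=\sum s_j^2,$$

where the sums are over $j\ge1$, $j\ne k$. The log likelihood ratio of $P_\tau$ to $P_0$ is $\tau Y_k-\tau^2/2+o_p(1)$. So these laws are mutually contiguous, and $Y_k$ is asymptotically $N(\tau,1)$ under $P_\tau$.

Fix $\lambda_0>0$. Under $P_0$, Lemma 5.1 and (3.4) show that $\hat g_\lambda=n^{-1/2}\sum_{j\ge1}s_jY_j\phi_j+O_p(1/n)$, uniformly on $\Omega$ and in $\lambda\ge\lambda_0$. Substitute this in

$$L_\tau=\int f_\tau\log f_\tau+\int(e^{\hat g_\lambda}-1-\hat g_\lambda)-\tau n^{-1/2}\int\phi_k\hat g_\lambda.$$

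Uniformly in $\lambda\ge\lambda_0$, and under any of the contiguous laws, we obtain

$$2nL_\tau-\tau^2=\Psi_\tau+o_p(1),\qquad\Psi_\tau=W+s^2Y_k^2-2\tau sY_k.\tag{9.1}$$

Let $\zeta=d/2m<1$. By the eigenvalue bounds of Section 3, once $\kappa$ exceeds a constant,

$$\bar W\asymp\kappa\asymp k\{s/(1-s)\}^\zeta.\tag{9.2}$$

For a small constant $\underline s<1/2$, let $\Lambda_1=\{\lambda:s\ge\underline s\}$, and let $\Lambda_2$ be its complement. Define

$$\tau_0^2=\min_{\Lambda_1}\bar W/(2s-s^2).$$

For large $k$, (9.2) shows that $\tau_0^2\asymp k$, with constants independent of $\underline s$. It also shows that the minimum is attained at a point $\lambda^\circ$ with $\kappa\le Ck$. Put $\tau_\pm=\tau_0\pm K$.

Under $P_{\tau_0}$ the $Y_j$ with $j\ne k$ are centred. So (5.5) applies to $W$ and to $-\partial W=\sum2(1-s_j)s_j^2Y_j^2$. Their means are $\bar W+o(1)$ and $-\partial\bar W+o(1)$, and their variances are at most $C\kappa+o(1)$. Hence, for large $n$, the following hold together on an event $\mathcal E$ with $P_{\tau_0}(\mathcal E)\ge0.6$:

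(a) $|Y_k-\tau_0|\le2$;

(b) $W(1)\le t_0$, and $W\ge c\kappa$ whenever $\kappa\ge t_0$ and $\lambda\ge\lambda_0$;

(c) $|W-\bar W|\le C_4k^{1/2}$ on $\Lambda_1\cap\{\kappa\le C_3k\}$.

For (b), use Chebyshev's inequality at the ends of the blocks and the monotonicity of $W$. For (c), integrate the derivative as in Lemma 6.2, over a range of bounded length in $\log\lambda$. The constants are fixed in the order $t_0,\underline s,C_3,C_4,K$, none depending on $k$ or $\lambda_0$. Then $k$ is taken large.

Work on $\mathcal E$, with $\tau=\tau_\pm$ and $\lambda\ge\lambda_0$. On $\Lambda_2$, if $\kappa\ge t_0$, then $\Psi_\tau\ge cks^\zeta-Cks\ge0$ for small $\underline s$. If $\kappa<t_0$, then $s\le Ck^{-1/\zeta}$, so $\Psi_\tau\ge-1$. Also $\Psi_\tau(1)\le t_0+1$.

On $\Lambda_1\cap\{\kappa>C_3k\}$ we have $\Psi_\tau\ge c\kappa-\tau^2\ge k$ for large $C_3$. On the rest of $\Lambda_1$,

$$\Psi_{\tau_\pm}=\{\bar W-\tau_0^2(2s-s^2)\}\mp2KsY_k+O(k^{1/2}),$$

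where the implied constant does not depend on $K$. The term in braces is nonnegative and vanishes at $\lambda^\circ$, and $sY_k\ge c\,\underline s\,k^{1/2}$. For large $K$ we therefore have

$$\Psi_{\tau_-}\ge k^{1/2}\ \text{on }\Lambda_1,\quad\Psi_{\tau_-}(1)\le t_0+1;\qquad\Psi_{\tau_+}\ge-1\ \text{on }\Lambda_2,\quad\Psi_{\tau_+}(\lambda^\circ)\le-k^{1/2}.\tag{9.3}$$

Values $\lambda<\lambda_0$ are handled by (8.3). If $\lambda_0$ is small enough, then $2nL_{\tau_\pm}-\tau_\pm^2\ge k$ for all such $\lambda$, except on an event of arbitrarily small $P_{\tau_\pm}$ probability.

For each large $n$, one of $\mathcal E\cap\{\tilde\lambda\in\Lambda_1\}$ and $\mathcal E\cap\{\tilde\lambda\in\Lambda_2\}$ has $P_{\tau_0}$ probability at least $0.3$. By (a), the likelihood ratios of $P_{\tau_\pm}$ to $P_{\tau_0}$ on $\mathcal E$ are at least $\exp\{-2K-K^2/2+o_p(1)\}$. So the same event has probability at least a constant under both $P_{\tau_-}$ and $P_{\tau_+}$.

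Take $f_0=f_{\tau_-}$ in the first case and $f_0=f_{\tau_+}$ in the second. By (9.1) and (9.3), with probability at least $c$ we have $nL(\tilde\lambda)-nL^*\ge k^{1/2}/3$ and $nL^*\le Ck$.

For the last assertion of the theorem, choose $t$ so large that the supposed probability bound is eventually below $c$, and then let $k$ grow. ∎

**10. Discussion.** For densities bounded away from zero and infinity, the worst-case regret of cross-validation is thus the best possible, up to a logarithmic factor. We do not know whether that factor is needed. The results are in probability; a bound on the expected regret would require control of the rare samples that lead to a very small $\hat\lambda$.

The lower bound on $f_0$ is used throughout, and Hall's (1987) results for kernel estimates suggest that the tails will matter if it is dropped. We have also treated only the exact leave-one-out score. It would be useful to carry the theorems over to the quadratic approximations used in computation, such as that of Gu and Wang (2003).
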